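# Efficiency and minimax limits of projection-based estimators for matrix normal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multivariate estimator can be extended to samples of $p\times q$ matrices by averaging its values over random projections of the columns. We determine what this costs when the row covariance of a matrix normal distribution is estimated. The estimator being averaged may be any square-integrable one and may see $r$ projected columns at a time. For independent columns, the extension of every affine equivariant scatter matrix becomes fully efficient as $q$ grows. Nevertheless, projection averages register only a part of the chi-square divergence between two models, and we compute this part exactly. For sparse, well-conditioned covariance matrices under Frobenius loss, and under growth conditions on the dimensions and the sparsity, their minimax risk exceeds the unrestricted one by a factor of order $1+(\log p)/r^2$. Thus about $\sqrt{\log p}$ projected columns are necessary and sufficient for optimality. Under a further sparsity condition, averages over subsets of the columns need nearly $\sqrt q$ of them, and polynomially many random projections gain at most logarithmic factors over the better of a single projection and the unregularized estimate.

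**KEYWORDS**

efficiency, matrix-valued data, minimax risk, random projections, sparsity, zonal polynomials

## 1 | INTRODUCTION

### 1.1 | The question behind the paper

Let $\mathbf X_1,\ldots,\mathbf X_n\in\mathbb R^{p\times q}$ be random matrices, and let $S$ be an estimator designed for samples of $p$-vectors. Virta et al. (2025) proposed to evaluate $S$ at $\mathbf X_1\mathbf u,\ldots,\mathbf X_n\mathbf u$ and to average the result over a uniformly distributed unit vector $\mathbf u$. They call the average the *column extension* of the *parent* $S$. They gave conditions under which it inherits consistency and limiting normality, also when it is computed from $J\gg n$ sampled directions. They observed that the extensions are often unexpectedly accurate, while stressing that the construction is a heuristic.

This leaves open how good the recipe is. The parent never sees more than one combination of the $q$ columns, and its values are combined only by averaging. We ask how much accuracy is lost in this way when the parent is chosen as well as possible.

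Two familiar arguments point in opposite directions. Averaging estimates over blocks of data is first-order efficient in regular problems (Zhang et al., 2013). On the other hand, averaging does not reduce bias, and estimators that exploit sparsity must be biased (Derumigny & Schmidt-Hieber, 2023). For this reason, distributed sparse methods threshold only after averaging (Lee et al., 2017). One would therefore expect column extensions to succeed in regular problems and to fail in sparse ones. We show that the second expectation is wrong for the exact average over all projections.

### 1.2 | Main findings

We work in the matrix normal model and allow projections $\mathbf X_i\mathbf U$ of *width* $r$, where $\mathbf U$ is a $q\times r$ orthonormal frame. The original proposal has $r=1$. The precise conditions are given in Section 3.

1. For independent columns, an affine equivariant scatter matrix with finite-sample efficiency $e$ has an extension with efficiency at least $\{1+3(e^{-1}-1)/(q+2)\}^{-1}$.
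2. The chi-square divergence that projection averages can register has an exact formula. At standardized distance $h$, its limit is $\mathrm E\exp(h\operatorname{tr}\mathbf O_r)-1$, where $\mathbf O_r$ is a Haar orthogonal matrix of order $r$. The full data give $\exp(h^2/2)-1$.
3. For well-conditioned row covariances with at most $s$ non-zero off-diagonal entries per row, the minimax Frobenius risk of projection averages is of order
$$
\frac{ps}{nq}\left(\log p+\frac{\log^2p}{r^2}\right).
$$
4. Neither subsampling of the columns nor a moderate number of random projections can replace the exact average in the previous result.

### 1.3 | An example scenario

Suppose that the columns are independent, $n=q$, $p=q^2$, and each row variable is correlated with at most one other. Measure risk in units of $p/(nq)$. The unregularized covariance estimate then has risk of order $q^2$, and the unrestricted minimax risk is of order $\log q$.

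If we apply an estimator to each column separately and average, the risk is at least of order $q/\log q$, whatever the estimator. The same holds for an average over $q^{100}$ random directions. Yet a suitable parent, averaged over all directions, has risk of order $\log^2q$, and no parent does better. Projections of width $\sqrt{\log q}$ bring the risk down to $\log q$.

### 1.4 | Earlier work, scope and contents

Averages over random projections have been analyzed for particular procedures, including classifiers (Cannings & Samworth, 2017) and compressed least squares (Slawski, 2018; Thanei et al., 2017). Bühlmann and Yu (2002) studied how bagging smooths a thresholding rule. Here we optimize over the parent, and we are not aware of earlier bounds of this kind for projection averages.

Several tools are borrowed. Our first theorem is a rotational analogue of the variance calculation of Hoeffding (1948). The information formula rests on classical invariant theory and an identity of Rains (1998). Its use for lower bounds follows the constrained risk inequality of Brown and Low (1996). The optimal parent uses deconvolution with a band-limited function, as in Stefanski and Carroll (1990) and Jin (2008).

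The lower bounds concern the average itself, with directions chosen independently of the data. They do not apply to nonlinear transformations of it. The upper bounds rely on normality, and the optimal parent is not meant for numerical use.

Section 2 gives the definitions and the optimal parent, Section 3 states the results, and Section 4 is a discussion. Auxiliary facts and all proofs are in the appendices.

## 2 | METHODOLOGY

### 2.1 | Notation and definitions

Throughout, $\mathbf X_1,\ldots,\mathbf X_n$ are independent $\mathcal N_{p\times q}(\mathbf 0,\mathbf\Sigma,\mathbf\Psi)$, so that $\operatorname{vec}(\mathbf X_i)$ has covariance $\mathbf\Psi\otimes\mathbf\Sigma$. We estimate $\mathbf\Sigma=(\sigma_{ab})$. The column covariance $\mathbf\Psi$ is unknown, has trace $q$, and has eigenvalues in $[1/B,B]$ for a fixed $B\ge1$. Tensor normal data are covered by unfolding along the mode of interest.

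Let $\mathbf Y$ be the $np\times q$ matrix obtained by stacking the sample. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Expectation over the data is $\mathrm E$, and expectation over projections is $\mathcal E$. Risks of randomized estimators include the randomization. Positive constants $c,C$ depend at most on $B$ and may change between occurrences.

**Definition 1.** Let $1\le r\le q$.

1. A *projection average of width $r$* is a statistic
$$
T=\int S(\mathbf Y\mathbf U,\mathbf U)\,\mathrm d\nu(\mathbf U),\qquad \int\mathrm E\|S(\mathbf Y\mathbf U,\mathbf U)\|^2\,\mathrm d\nu(\mathbf U)<\infty .
$$
Here $\nu$ is a probability measure on the $q\times r$ orthonormal frames. It may be random, independently of the data.
2. If $\nu$ is uniform and $S$ depends only on $\mathbf Y\mathbf U$, then $T$ is the *column extension* $S^*=\mathcal E[S(\mathbf Y\mathbf U)]$. Its Monte Carlo version, based on $J$ independent uniform frames, is $S_J^*$.

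The lower bounds will hold for general projection averages, and the upper bounds will be attained by column extensions.

### 2.2 | A parent that thresholds on average

Put
$$
\lambda^2=\log p+\frac{\log^2p}{r^2},\qquad \theta^2=\frac{C_1\lambda^2}{nq},\qquad K=\lceil\log p\rceil,
$$
where $C_1$ is a large constant. We want a parent whose extension suppresses entries smaller than $\theta$. When $q$ is large, a single projection cannot distinguish such entries from zero. We therefore let the parent estimate a smooth cut-off function without bias, at the price of a very large variance, which the averaging will remove.

With $\phi(z)=\{\sin(z/\theta)/(z/\theta)\}^2$, define
$$
g(z)=\sum_{j=K+1}^{2K}\binom{2K}{j}\phi(z)^j\{1-\phi(z)\}^{2K-j}. \tag{1}
$$
Then $1-g$ has a zero of order $2K$ at the origin, and $g$ is small for $|z|\gg\theta$. Since $\phi$ is the characteristic function of a distribution on $[-2/\theta,2/\theta]$, we have
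$$
g(z)=\int e^{\mathrm i\omega rz}\,\mathrm d\mu(\omega)
$$
for an even signed measure $\mu$ on $|\omega|\le4K/(r\theta)$ with total variation at most $9^K$.

Take three disjoint subsamples $I_0,I_+,I_-$ of size $n_0=\lfloor n/3\rfloor$. Let $\mathbf y_{ia}\in\mathbb R^r$ be the $a$th row of $\mathbf X_i\mathbf U$, and set
$$
\hat\sigma_{ab}=\frac1{n_0r}\sum_{i\in I_0}\mathbf y_{ia}^\top\mathbf y_{ib},\qquad
\mathbf W_\pm=\sum_{i\in I_\pm}(\mathbf y_{ia}\pm\mathbf y_{ib})(\mathbf y_{ia}\pm\mathbf y_{ib})^\top .
$$
Finally, let $\gamma(\omega)=\Gamma_r(n_0/2+\mathrm i\omega)/\Gamma_r(n_0/2)$, where $\Gamma_r$ is the multivariate gamma function.

**Definition 2.** The *thresholding parent* has entries $S_{aa}=\hat\sigma_{aa}$ and, for $a\ne b$,
$$
S_{ab}=\hat\sigma_{ab}(1-\hat g_{ab}),\qquad
\hat g_{ab}=\int\left(\frac{\det\mathbf W_+}{\det\mathbf W_-}\right)^{\mathrm i\omega}\frac{\mathrm d\mu(\omega)}{|\gamma(\omega)|^2}.
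$$

The matrices $\mathbf W_\pm$ are independent Wishart matrices with scales $\tau_\pm\mathbf U^\top\mathbf\Psi\mathbf U$, where $\tau_\pm=\sigma_{aa}+\sigma_{bb}\pm2\sigma_{ab}$. Hence, for every $\mathbf U$ and $\mathbf\Psi$,
$$
\mathrm E\hat g_{ab}=g(z_{ab}),\qquad z_{ab}=\log(\tau_+/\tau_-),
$$
and $z_{ab}$ vanishes exactly when $\sigma_{ab}$ does.

## 3 | MAIN RESULTS

### 3.1 | Equivariant scatter matrices

Let $r=1$ and $n\ge2$. Call $S$ a *scatter matrix* if it is a symmetric function of the observations and
$$
S(\mathbf A\mathbf x_1+\mathbf b,\ldots,\mathbf A\mathbf x_n+\mathbf b)=\mathbf A\,S(\mathbf x_1,\ldots,\mathbf x_n)\,\mathbf A^\top
$$
for all invertible $\mathbf A$ and all $\mathbf b$. We scale $S$ to have mean $\mathbf I_p$ at standard normal samples. Let $\mathrm{Cov}$ be the sample covariance matrix with divisor $n-1$.

**Theorem 1.** *Let $S$ be a scatter matrix such that $v=\mathrm E\|S-\mathrm{Cov}\|^2$ is finite at standard normal samples. Then*
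$$
\mathrm E\|\mathbf\Sigma^{-1/2}S^*\mathbf\Sigma^{-1/2}-\mathbf I_p\|^2=\frac{p(p+1)\|\mathbf\Psi\|^2}{(n-1)q^2}+\delta,
$$
*where*
$$
\delta=\mathrm E\|\mathbf\Sigma^{-1/2}(S^*-\mathrm{Cov}^*)\mathbf\Sigma^{-1/2}\|^2\le\frac{3B^6v}{q(q+2)} .
$$

No smoothness of $S$ is required. When $\mathbf\Psi=\mathbf I_q$, the matrix $\mathrm{Cov}^*$ is the best unbiased estimator in the model with unknown mean, and taking $B=1$ gives the efficiency bound of Section 1.2. For instance, a robust scatter matrix with efficiency 10% has an extension with efficiency above 90% when $q=256$. For other $\mathbf\Psi$, the extensions share the inefficiency of the partial trace $\mathrm{Cov}^*$, which was studied by McCormack and Hoff (2023).

### 3.2 | The information in projection averages

Consider two row covariances $\mathbf\Sigma,\mathbf\Sigma'$ with the same $\mathbf\Psi$, and put
$$
\mathbf\Delta=\mathbf\Sigma^{-1/2}\mathbf\Sigma'\mathbf\Sigma^{-1/2}-\mathbf I_p,\qquad h=\sqrt{nq}\,\|\mathbf\Delta\|,\qquad
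\mathcal I_r=\sup_T\frac{(\mathrm E_{\mathbf\Sigma'}T)^2}{\mathrm E_{\mathbf\Sigma}T^2}.
$$
The supremum is over real-valued projection averages of width $r$. Over all statistics it would be one plus the chi-square divergence, which equals $\det(\mathbf I_p-\mathbf\Delta^2)^{-nq/2}$ when $\|\mathbf\Delta\|_2<1$.

For a partition $\kappa$, let $|\kappa|$ be its size and $\ell(\kappa)$ its number of parts. The zonal polynomial $C_\kappa$ and the symbol $(\alpha)_\kappa$ are recalled in Appendix A.

**Theorem 2.** *Let $\|\mathbf\Delta\|_2<1$. Then the following hold.*

*i. For all $n,p,q$ and $r$,*
$$
\mathcal I_r=\sum_{\ell(\kappa)\le r}\frac{(q/2)_\kappa\,C_\kappa(\mathbf I_n\otimes\mathbf\Delta^2)}{|\kappa|!}. \tag{2}
$$
*If $\mathbf\Psi=\mathbf I_q$, the supremum over column extensions alone has the same value.*

*ii. If $rh\le\min(n,q)/11$, then $\mathcal I_r\le2\exp\{\min(h^2,2rh)\}$.*

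*iii. If $n,q\to\infty$ with $r$ and $h$ fixed, then, for arbitrary $p$,*
$$
\mathcal I_r\longrightarrow\mathrm E\exp(h\operatorname{tr}\mathbf O_r),
$$
*where $\mathbf O_r$ is Haar distributed on the orthogonal group of order $r$.*

For $r=1$ the limit is $\cosh h$, to be compared with $\exp(h^2/2)$ for the full data. The two agree to second order, which is why no Fisher information is lost. At $h=5$, they are about $74$ and $268{,}000$.

For general $r$, the ratio of the two limits is the probability that a uniform fixed-point-free involution, with a Poisson$(h^2/2)$ number of pairs, has no increasing subsequence longer than $r$ (Rains, 1998). By Baik and Rains (2001), as $h\to\infty$, this probability tends to one if $r\ge(2+\varepsilon)h$ and to zero if $r\le(2-\varepsilon)h$. Width $r$ thus retains the divergence of alternatives up to distance about $r/2$.

### 3.3 | Sparse covariance matrices

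Sparse estimation requires separating alternatives at distance of order $\sqrt{\log p}$, so Theorem 2 suggests a transition at a width of that order. We prove this under the following conditions, in which $C_0$ is a large constant depending only on $B$.

C$_1$. *Parameter space*: The eigenvalues of $\mathbf\Sigma$ lie in $[1/2,2]$, and each row has at most $s$ non-zero off-diagonal entries. Here $1\le s\le\sqrt p$ and $p\ge C_0$.

C$_2$. *Dimensions*: $\min(n,q)\ge C_0(r^3+\log p)$.

C$_3$. *Sparsity*: $s^2\lambda^2\le nq$.

Let $\mathcal R(T)=\sup\mathrm E\|T-\mathbf\Sigma\|^2$, where the supremum is over $\mathbf\Sigma$ as in (C$_1$) and $\mathbf\Psi$ as in Section 2.1.

**Theorem 3.** *Under (C$_1$)–(C$_3$), the following hold.*

*i. Every projection average $T$ of width $r$ satisfies*
$$
\mathcal R(T)\ge c\,\frac{ps}{nq}\left(\log p+\frac{\log^2p}{r^2}\right).
$$

*ii. The column extension of the thresholding parent, which depends on neither $s$ nor $\mathbf\Psi$, satisfies*
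$$
\mathcal R(S^*)\le C\,\frac{ps}{nq}\left(\log p+\frac{\log^2p}{r^2}\right).
$$
*The same bound holds for $S^*_J$ if $J\ge n\exp(Crq)$.*

The unrestricted minimax rate is $ps\log p/(nq)$; see Bickel and Levina (2008) and Cai and Zhou (2012) for independent columns. The original method, with $r=1$, therefore loses exactly one factor of $\log p$. No choice of parent or of projection distribution avoids this loss. Within the range of the theorem, the loss disappears if and only if $r$ is at least of order $\sqrt{\log p}$.

The last theorem concerns two natural substitutes for the exact average.

**Theorem 4.** *Assume (C$_1$). Let $T$ be a projection average of width $r$ of one of the following types.*

*i. $T=J^{-1}\sum_{j=1}^JS(\mathbf Y\mathbf U_j,\mathbf U_j)$ with independent, identically distributed frames. In this case put $D=\log(2J)$.*

*ii. Every frame in the support of $\nu$ selects $r$ of the $q$ columns. In this case put $D=r\log(2q)$.*

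*If $s^2D\le nr$, then*
$$
\mathcal R(T)\ge c\min\left\{\frac{p^2}{nq},\ \frac{ps}{nrD}\right\}.
$$

The first term is the order of the risk without regularization. For independent columns, thresholding a single projection gives risk of order $ps\log p/(nr)$. If $J$ is polynomial in $p$, part (i) thus permits a gain of at most $\log^2p$ over the better of these two methods.

As $p\to\infty$, the rate of Theorem 3 with $r=1$ requires
$$
\log(2J)\ge c\min\{q/\log^2p,\ n/s^2\}.
$$
Part (ii) includes divide-and-conquer averaging and subsample aggregation over columns. If $s^2\log(2q)\le n$, these can be minimax only when $r^2\ge cq/\{\log p\,\log(2q)\}$.

## 4 | DISCUSSION

In the matrix normal model, the projection heuristic now has a quantitative justification and a known limit. With many independent columns, it removes the efficiency loss of any square-integrable equivariant scatter matrix. Its exact version can even threshold at a scale far below the noise level of a single projection. The reason is that two random frames have small overlap with overwhelming probability. Two random subsets of the columns share a column with probability at least $1/q$, which is too often for a parent of very large variance.

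For practice, Theorem 4 is the relevant warning. The rule $J\gg n$, which suffices for a fixed regular parent, does not suffice for sparse estimation. With a moderate number of projections, regularization should follow the averaging. We have not determined the sharp constant in Theorem 3, or whether its upper bound extends beyond normal data.

## APPENDIX A. ZONAL POLYNOMIALS AND OVERLAPS OF PROJECTIONS

The box in row $i$ and column $j$ of a partition $\kappa$ has *content* $x=j-1-(i-1)/2$. We write $\prod_{x\in\kappa}$ for a product over the boxes, and $(\alpha)_\kappa=\prod_{x\in\kappa}(\alpha+x)$. Let $f^{2\kappa}$ be the number of standard Young tableaux whose rows are twice those of $\kappa$.

We use the following standard facts. See Muirhead (1982, Chapter 7) for (F1), Macdonald (1995, Section VII.2) for (F2), Rains (1998) for (F3), and Goodman and Wallach (2009, Sections 5.6–5.7) together with Muirhead's chapter for (F4).

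**(F1)** The polynomial $C_\kappa$ is non-negative on positive semidefinite matrices, and vanishes on matrices of order less than $\ell(\kappa)$. Moreover,
$$
(\operatorname{tr}\mathbf A)^k=\sum_{|\kappa|=k}C_\kappa(\mathbf A),\qquad \det(\mathbf I-\mathbf A)^{-\alpha}=\sum_\kappa\frac{(\alpha)_\kappa C_\kappa(\mathbf A)}{|\kappa|!}\quad(\|\mathbf A\|_2<1).
$$

**(F2)** For $|\kappa|=k$,
$$
C_\kappa(\mathbf A)=\frac{2^kk!\,f^{2\kappa}}{(2k)!}\sum_\pi w_\kappa(\pi)\prod_j\operatorname{tr}\mathbf A^{\pi_j}.
$$
The sum is over perfect matchings $\pi$ of $2k$ points, and the $2\pi_j$ are the cycle lengths in the union of $\pi$ with a fixed matching. We have $|w_\kappa|\le1$, with $w_\kappa=1$ at the fixed matching. Also, $\sum_\pi n^{\#\text{cycles}}=\prod_{j=0}^{k-1}(n+2j)$.

**(F3)** $\sum_{|\kappa|=k,\ \ell(\kappa)\le r}f^{2\kappa}=\mathrm E(\operatorname{tr}\mathbf O_r)^{2k}$.

**(F4)** The polynomials on $N\times q$ matrices are the direct sum of inequivalent irreducible $GL_N\times GL_q$-modules $\mathcal M_\beta$, over partitions with $\ell(\beta)\le\min(N,q)$. The module $\mathcal M_\beta$ is the $GL_N$-isotypic component of type $\beta$. The polynomials on symmetric $N\times N$ matrices are the direct sum of irreducible $GL_N$-modules $\mathcal P_\kappa$ of type $2\kappa$. For symmetric $\mathbf A$, the polynomial $\mathbf W\mapsto C_\kappa(\mathbf A\mathbf W)$ lies in $\mathcal P_\kappa$.

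We also use the Wiener chaos decomposition and Mehler's formula (Janson, 1997).

**Lemma A1.** *Let $n_0\ge2r$.*

*i. If $\Omega\ge0$, $\alpha\ge8\Omega^2/n_0+2r$ and $\ell(\kappa)\le r$, then*
$$
\prod_{x\in\kappa}(\Omega+|x|)^2\le(n_0/2)_\kappa(\alpha)_\kappa .
$$

*ii. Let $(\mathbf G,\mathbf G')$ have $n_0$ independent normal rows. Suppose that in each row both blocks are $\mathcal N_r(\mathbf 0,\mathbf I_r)$, with cross-covariance $\mathbf M$, and that $\mathbf R=\mathbf M\mathbf M^\top$ has $\|\mathbf R\|_2<1$. Put $d_\omega(\mathbf G)=\det(\mathbf G^\top\mathbf G)^{\mathrm i\omega}/\mathrm E\det(\mathbf G^\top\mathbf G)^{\mathrm i\omega}$. Then*
$$
\mathrm E\big[d_\omega(\mathbf G)\overline{d_{\omega'}(\mathbf G')}\big]=\sum_{\ell(\kappa)\le r}\frac{(-\mathrm i\omega)_\kappa(\mathrm i\omega')_\kappa}{(n_0/2)_\kappa}\frac{C_\kappa(\mathbf R)}{|\kappa|!}.
$$
*The series converges absolutely and uniformly for bounded real $\omega,\omega'$.*

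*Proof.* For $x\ge0$, we have $(\Omega+x)^2\le(n_0/2+x)(\alpha+x)$, because $\alpha n_0/2\ge\Omega^2$ and hence $\alpha+n_0/2\ge2\Omega$. For $-r/2\le x<0$,
$$
\frac{(\Omega+|x|)^2}{n_0/2+x}\le\frac{8\Omega^2+2r^2}{n_0}\le\alpha+x.
$$
This proves (i). Together with (F1), it also gives the convergence in (ii).

Given $\mathbf G$, the matrix $\mathbf G'^\top\mathbf G'$ is noncentral Wishart. The formula for the moments of its determinant (Muirhead, 1982, Theorem 10.3.7), continued analytically in the exponent, gives
$$
\mathrm E\big[\overline{d_{\omega'}(\mathbf G')}\mid\mathbf G\big]=\det(\mathbf I-\mathbf R)^{-\mathrm i\omega'}\,{}_1F_1\big(\mathrm i\omega';\tfrac{n_0}2;-\tfrac12\mathbf G^\top\mathbf G\,\mathbf R(\mathbf I-\mathbf R)^{-1}\big).
$$
For small $\mathbf R$, multiply by $d_\omega(\mathbf G)$ and integrate termwise, using
$$
\mathrm E[d_\omega(\mathbf G)C_\kappa(\mathbf G^\top\mathbf G\mathbf A/2)]=(n_0/2+\mathrm i\omega)_\kappa C_\kappa(\mathbf A).
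$$
The result is
$$
\det(\mathbf I-\mathbf R)^{-\mathrm i\omega'}\,{}_2F_1\big(\tfrac{n_0}2+\mathrm i\omega,\mathrm i\omega';\tfrac{n_0}2;-\mathbf R(\mathbf I-\mathbf R)^{-1}\big).
$$
By Euler's relation (Muirhead, 1982, Theorem 7.4.3), this equals ${}_2F_1(-\mathrm i\omega,\mathrm i\omega';n_0/2;\mathbf R)$, which is the stated series.

For general $\mathbf R$, replace $\mathbf M$ by $t\mathbf M$. Both sides are power series in $t$ that converge for $|t|\le1$, the left one by Mehler's formula. They agree near zero, and hence at $t=1$. ∎

For independent uniform frames $\mathbf U,\mathbf U'$, define the *overlap* $\mathbf R=\mathbf M\mathbf M^\top$ by
$$
\mathbf M=(\mathbf U^\top\mathbf\Psi\mathbf U)^{-1/2}\,\mathbf U^\top\mathbf\Psi\mathbf U'\,(\mathbf U'^\top\mathbf\Psi\mathbf U')^{-1/2}.
$$

**Lemma A2.** *There are $c_2,C_2>0$, depending only on $B$, such that for $q\ge8r$ and $1\le\alpha\le c_2q$,*
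$$
\mathcal E\det(\mathbf I_r-\mathbf R)^{-\alpha}\le\exp(C_2\alpha r^2/q).
$$

*Proof.* Let $V$ be the column space of $\mathbf\Psi^{1/2}\mathbf U$. The column space of $\mathbf\Psi^{1/2}\mathbf U'$ can be generated by independent vectors $\mathbf v_1,\ldots,\mathbf v_r\sim\mathcal N_q(\mathbf 0,\mathbf\Psi)$. Let $V_j$ be the span of the first $j$ of them. Gram–Schmidt orthogonalization gives
$$
\det(\mathbf I_r-\mathbf R)^{-1}=\prod_{j=1}^r\frac{\operatorname{dist}^2(\mathbf v_j,V_{j-1})}{\operatorname{dist}^2(\mathbf v_j,V+V_{j-1})}=\prod_{j=1}^r\Big(1+\frac{\xi_j}{\zeta_j}\Big).
$$
Given $V$ and the earlier vectors, $\xi_j$ is stochastically at most $B\chi^2_r$, and $\zeta_j$ is stochastically at least $\chi_d^2/B$ with $d\ge q/2$.

For any $b>0$,
$$
1+\xi_j/\zeta_j\le e^{\xi_j/(bq)}\max(1,bq/\zeta_j).
$$
We have $\mathcal E(\chi_d^2)^{-q/8}\le(C/q)^{q/8}$. For small $b=b(B)$ and $2\alpha\le q/8$, the conditional moment of order $2\alpha$ of the maximum is therefore at most $1+e^{-q}$. For small $c_2$, the same moment of the exponential is at most $\exp(C\alpha r/q)$.

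By the Cauchy–Schwarz inequality and $e^{-q}\le\alpha r/q$, each factor has conditional moment of order $\alpha$ at most $\exp(C_2\alpha r/q)$. Iterating over $j$ proves the claim. ∎

## APPENDIX B. PROOFS

*Proof of Theorem 1.* By equivariance, take $\mathbf\Sigma=\mathbf I_p$. Expand $H=S-\mathrm{Cov}$ in the Wiener chaos of a standard normal sample. It has mean zero and is even, so only positive even orders occur.

The function $H$ depends only on the centered sample and is permutation invariant. Up to scale, the inner product is the only permutation invariant bilinear form on the vectors in $\mathbb R^n$ with sum zero. Hence the second chaos component of each entry of $H$ is a linear function of $\mathrm{Cov}-\mathbf I_p$. Such functions are the scores for the covariance matrix in the centered sample. They are orthogonal to $H$, because $H$ has mean zero under every covariance matrix. Thus $H$ has only components of order at least four.

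The samples projected on $\mathbf u$ and $\mathbf u'$ have variances $t=\mathbf u^\top\mathbf\Psi\mathbf u$ and $t'=\mathbf u'^\top\mathbf\Psi\mathbf u'$, and correlation $\rho=\mathbf u^\top\mathbf\Psi\mathbf u'/\sqrt{tt'}$. By scale equivariance and Mehler's formula,
$$
\mathrm E\|H^*\|^2\le v\,\mathcal E[tt'\rho^4]\le vB^2\,\mathcal E(\mathbf u^\top\mathbf\Psi\mathbf u')^4\le\frac{3B^6v}{q(q+2)}.
$$
Moreover, $H^*$ is orthogonal to all quadratic polynomials of the data, and in particular to $\mathrm{Cov}^*-\mathbf I_p$. By Wick's formula, the latter has mean squared norm $p(p+1)\|\mathbf\Psi\|^2/\{(n-1)q^2\}$. ∎

*Proof of Theorem 2. Proof of part (i).* Invertible transformations of the rows and columns preserve the class of projection averages. We may thus take $\mathbf\Sigma=\mathbf I_p$ and $\mathbf\Psi=\mathbf I_q$. Put $N=np$ and $\mathbf A=\mathbf I_n\otimes\mathbf\Delta$, and let $L_{\mathbf A}\in L^2$ be the likelihood ratio.

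Let $\mathcal H_r$ be the closed span of the square-integrable functions of $\mathbf Y\mathbf U$, over all frames of width $r$. Projection averages with non-random $\nu$ form a dense subset of $\mathcal H_r$. By Jensen's inequality, a random $\nu$ does not increase the supremum. Hence $\mathcal I_r$ is the squared norm of the orthogonal projection of $L_{\mathbf A}$ on $\mathcal H_r$.

The map $f\mapsto\mathrm Ef(\mathbf Y+\mathbf\Xi)$ sends Hermite polynomials to monomials in $\mathbf\Xi$. It is an isometry onto the Fock space, whose norm is invariant under unitary changes of variables. It sends the polynomials in $\mathbf Y\mathbf U$ onto the polynomials in $\mathbf\Xi\mathbf U$.

The span of the latter, over all $\mathbf U$, is $GL_N\times GL_q$-invariant. By (F4) for $N\times r$ matrices, its $GL_N$-types are exactly those with at most $\min(N,r)$ parts. It therefore equals $\bigoplus_{\ell(\beta)\le r}\mathcal M_\beta$. The modules $\mathcal M_\beta$ are mutually orthogonal by unitary invariance.

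The image of $L_{\mathbf A}$ is
$$
\exp\{\operatorname{tr}(\mathbf A\mathbf\Xi\mathbf\Xi^\top)/2\}=\sum_\kappa L_{\mathbf A,\kappa},\qquad L_{\mathbf A,\kappa}=\frac{C_\kappa(\mathbf A\mathbf\Xi\mathbf\Xi^\top)}{2^{|\kappa|}|\kappa|!}\in\mathcal M_{2\kappa}.
$$
For any symmetric $\mathbf A,\mathbf A'$ of spectral norm below one, Gaussian integration and (F1) give
$$
\sum_\kappa\langle L_{\mathbf A,\kappa},L_{\mathbf A',\kappa}\rangle=\det(\mathbf I_N-\mathbf A\mathbf A')^{-q/2}=\sum_\kappa\frac{(q/2)_\kappa C_\kappa(\mathbf A\mathbf A')}{|\kappa|!}.
$$
As polynomials in $\mathbf A$, the terms indexed by $\kappa$ on both sides lie in $\mathcal P_\kappa$, so they are equal. Setting $\mathbf A'=\mathbf A$ and summing over $\ell(\kappa)\le r$ proves (2).

Finally, average a finite sum $\sum_jS_j(\mathbf Y\mathbf U_j)$ over right rotations of $\mathbf Y$. The result is a column extension. When $\mathbf\Psi=\mathbf I_q$, it has the same means and no larger second moment. This proves the last assertion.

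*Proof of part (ii).* We have $\operatorname{tr}(\mathbf I_n\otimes\mathbf\Delta^2)^j\le n\|\mathbf\Delta\|^{2j}$ and, for $|\kappa|=k$, $(q/2)_\kappa\le2^{-k}\prod_{j<k}(q+2j)$. Put $m=\min(n,q)$. By (F2), (F3) and $|\operatorname{tr}\mathbf O_r|\le r$, the terms of size $k\ge1$ in (2) sum to at most
$$
\frac{(r\|\mathbf\Delta\|)^{2k}}{(2k)!}\prod_{j=0}^{k-1}(n+2j)(q+2j)\le\frac{\{rh(1+2k/m)\}^{2k}}{(2k)!}\le\frac{(2rh)^{2k}}{(2k)!}+\Big(\frac{2e\,rh}{m}\Big)^{2k}. \tag{B1}
$$
Summation gives $\mathcal I_r\le\cosh(2rh)+1\le2e^{2rh}$. Also, $\|\mathbf\Delta\|\le1/11$, so $\mathcal I_r\le\det(\mathbf I_p-\mathbf\Delta^2)^{-nq/2}\le e^{h^2}$.

*Proof of part (iii).* In (F2), every matching other than the fixed one has fewer than $k$ cycles. Its contribution is therefore $O(1/n)$ times that of the fixed matching, uniformly in $p$. The term of (2) indexed by $\kappa$ thus tends to $h^{2k}f^{2\kappa}/(2k)!$. Dominated convergence applies by (B1). The claim follows from (F3) and the symmetry of the distribution of $\operatorname{tr}\mathbf O_r$. ∎

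Both lower bounds use the following reduction to a single entry.

**Lemma B1.** *Assume (C$_1$), and let $\mathbf\Psi=\mathbf I_q$. Let $T$ be any estimator, and let $\pi$ be a probability measure on $[-t_0,t_0]$, where $st_0\le1/4$. There are a position $(a,b)$ with $a\ne b$ and a matrix $\mathbf\Sigma_0$ vanishing at this position, with the following properties. The matrices*
$$
\mathbf\Sigma_t=\mathbf\Sigma_0+t(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top),\qquad|t|\le t_0,
$$
*have eigenvalues in $[3/4,5/4]$, and the corresponding expectations $\mathrm E_t$ satisfy*
$$
\mathrm E_0T_{ab}^2\le\frac{C\mathcal R(T)}{p^2},\qquad\int\mathrm E_t(T_{ab}-t)^2\,\mathrm d\pi(t)\le\frac{C\mathcal R(T)}{ps}. \tag{B2}
$$

*Proof.* Let $\mathcal G_j$ be the set of graphs on $p$ vertices with $j$ edges and degrees at most $s$, and put $M=\lfloor ps/8\rfloor$. If $j<M$, a graph in $\mathcal G_j$ has at least $3p/4$ vertices of degree below $s$. It can therefore be extended to a graph in $\mathcal G_{j+1}$ in at least $p^2/8$ ways. Hence $M|\mathcal G_M|\ge p^2|\mathcal G_{M-1}|/8>0$.

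Choose a uniform graph in $\mathcal G_M$, a uniform edge $\{a,b\}$ of it, and independent edge weights with law $\pi$. Let $\mathbf\Sigma_0$ be the identity plus the weighted adjacency matrix, with the chosen edge deleted. All the matrices $\mathbf\Sigma_t$ lie in the parameter space and have the stated eigenvalues.

The second quantity in (B2) has average at most $\mathcal R(T)/M$. Each admissible pair of a graph in $\mathcal G_{M-1}$ and a new edge has probability $1/(M|\mathcal G_M|)$. The first quantity thus has average at most $|\mathcal G_{M-1}|\mathcal R(T)/(M|\mathcal G_M|)\le8\mathcal R(T)/p^2$. By Markov's inequality, some outcome satisfies both bounds up to a factor of three. ∎

*Proof of Theorem 3. Proof of part (i).* Apply Lemma B1 with $\pi$ the point mass at $t_0=\varepsilon\lambda/\sqrt{nq}$, where $\varepsilon$ is a small constant. This is allowed by (C$_3$).

Suppose that $\mathcal R(T)\le c\,pst_0^2$ with $c$ small enough. Then (B2) gives $\mathrm E_{t_0}T_{ab}\ge t_0/2$ and $\mathrm E_0T_{ab}^2\le st_0^2/(4p)$. For the pair $\mathbf\Sigma_0,\mathbf\Sigma_{t_0}$, it follows that
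$$
\mathcal I_r\ge p/s\ge\sqrt p.
$$
For this pair, however, $h\le2\varepsilon\lambda\le3\varepsilon\max\{\sqrt{\log p},(\log p)/r\}$. By (C$_2$), Theorem 2(ii) applies and gives $\mathcal I_r\le2p^{1/4}$ for small $\varepsilon$. This is a contradiction.

*Proof of part (ii).* We first bound the derivatives of $g$. Let $f$ be $\phi$ or $1-\phi$. On the real line, $f\ge0$ and $|f''|\le C/\theta^2$, so $f'^2\le Cf/\theta^2$. For real $z,y$ with $|y|\le\theta$, Taylor's formula then gives
$$
|f(z+\mathrm iy)|\le\{f(z)^2+y^2f'(z)^2\}^{1/2}+Cy^2/\theta^2\le f(z)+Cy^2/\theta^2 .
$$
For all $y$, we have $|\phi(z+\mathrm iy)|\le Ce^{2|y|/\theta}w(z)$, where $w(z)=(1+|z|/\theta)^{-1}$. Inserting the factor $j/K\ge1$ in (1) shows that $|g|\le2|\phi|(|\phi|+|1-\phi|)^{2K-1}$. Consequently,
$$
|g(z+\mathrm iy)|\le Cw(z)\exp\{CK\min(y^2/\theta^2,|y|/\theta)\}.
$$
Apply Cauchy's estimate with radius $\theta\sqrt{j/K}$ for $1\le j\le K$, and with radius $\theta j/K$ for $j>K$. On the circle, $w$ changes by a factor of at most $1+j\le2^j$. We obtain, for all $j\ge0$,
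$$
r^{-j}|g^{(j)}(z)|\le Cw(z)\,\Omega_j^{\,j},\qquad\Omega_j=\frac{C\sqrt{K\min(j,K)}}{r\theta}, \tag{B3}
$$
with the convention $\Omega_0^0=1$.

Next, fix $\eta\in(0,1)$ such that $17\eta\le c_2$ and $\exp(17C_2\eta)\le2$. Put $\alpha_j=\eta q\min(j/r^2,1)$. Since $K\le2\lambda^2$ and $K^2\le4r^2\lambda^2$, we have
$$
\Omega_j^2/n_0\le(C/C_1)\,q\min(j/r^2,1).
$$
For large $C_1$ and $C_0$, it follows that
$$
8\Omega_j^2/n_0+2r\le\alpha_j,\qquad j\ge1. \tag{B4}
$$

Now fix $a\ne b$ and write $z=z_{ab}$. Let unprimed and primed estimates refer to independent uniform frames $\mathbf U$ and $\mathbf U'$ with overlap $\mathbf R$. Apply Lemma A1(ii) to each of the subsamples $I_+$ and $I_-$, and integrate with respect to $\mu\otimes\mu$. This gives
$$
\mathrm E[\hat g_{ab}\hat g_{ab}']=\sum_{\kappa,\kappa'}\big\{(-\partial)_\kappa(\partial)_{\kappa'}g(z)\big\}^2\,\frac{C_\kappa(\mathbf R)}{(n_0/2)_\kappa|\kappa|!}\,\frac{C_{\kappa'}(\mathbf R)}{(n_0/2)_{\kappa'}|\kappa'|!}, \tag{B5}
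$$
where $\partial=r^{-1}\mathrm d/\mathrm dz$ and both partitions have at most $r$ parts.

Let $j=|\kappa|+|\kappa'|$. Since $\Omega_j$ is non-decreasing in $j$, (B3) bounds the absolute value of the expression in braces by
$$
Cw(z)\prod_{x\in\kappa}(\Omega_j+|x|)\prod_{x\in\kappa'}(\Omega_j+|x|).
$$
Let $b_j(\mathbf R)$ be the coefficient of $t^j$ in $\det(\mathbf I_r-t\mathbf R)^{-2\alpha_j}$. Lemma A1(i), (B4) and (F1) yield
$$
0\le\mathrm E[\hat g_{ab}\hat g'_{ab}]\le Cw(z)^2\sum_{j\ge0}b_j(\mathbf R). \tag{B6}
$$
Formula (B5) also holds for $1-\hat g_{ab}$, with $g$ replaced by $1-g$. At $z=0$, all of its terms with $j<2K$ vanish. The other terms are unchanged, because their differential operators contain the factor $\partial$. Hence, if $\sigma_{ab}=0$,
$$
0\le\mathrm E[(1-\hat g_{ab})(1-\hat g'_{ab})]\le C\sum_{j\ge2K}b_j(\mathbf R). \tag{B7}
$$

We now average over the frames. Put $Q=1+(q/r^2)\operatorname{tr}\mathbf R$, and note that $Q\le\eta^{-1}\det(\mathbf I_r-\mathbf R)^{-\alpha_1}$. In particular, $\mathcal EQ\le C$ by Lemma A2. On the event $\|\mathbf R\|_2\le1/8$ and for $j\ge1$,
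$$
Qb_j(\mathbf R)\le Q\,4^{-j}\det(\mathbf I_r-4\mathbf R)^{-2\alpha_j}\le\eta^{-1}4^{-j}\det(\mathbf I_r-\mathbf R)^{-17\alpha_j}.
$$
By Lemma A2, the right-hand side has expectation at most $\eta^{-1}2^{-j}$. On the complementary event, $\det(\mathbf I_r-\mathbf R)\le7/8$, and so
$$
Q\sum_{j\ge0}b_j(\mathbf R)\le\eta^{-1}\det(\mathbf I_r-\mathbf R)^{-3\eta q}\le\eta^{-1}(7/8)^{c_2q/2}\det(\mathbf I_r-\mathbf R)^{-c_2q}.
$$
The expectation of the last expression is at most $C\exp(-cq+Cr^2)\le C/p$, by Lemma A2 and (C$_2$). Therefore
$$
\mathcal E\Big[Q\sum_{j\ge j_0}b_j(\mathbf R)\Big]\le C(2^{-j_0}+p^{-1}),\qquad j_0\ge0. \tag{B8}
$$

It remains to combine the bounds. For all $a,b$,
$$
\mathrm E\hat\sigma_{ab}=\sigma_{ab}\frac{\operatorname{tr}(\mathbf U^\top\mathbf\Psi\mathbf U)}r,\qquad
\operatorname{cov}(\hat\sigma_{ab},\hat\sigma'_{ab})=(\sigma_{aa}\sigma_{bb}+\sigma_{ab}^2)\frac{\|\mathbf U^\top\mathbf\Psi\mathbf U'\|^2}{n_0r^2}\le\frac{CQ}{nq}.
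$$
Thus $\mathcal E\hat\sigma_{ab}$ is unbiased for $\sigma_{ab}$ and has variance at most $C/(nq)$. This settles the diagonal entries.

Given the frames, the subsample $I_0$ is independent of the other two. For $a\ne b$, (B6) and (B8) therefore give
$$
\mathrm E\big(\mathcal E[\hat\sigma_{ab}\hat g_{ab}]\big)^2=\mathcal E\big\{\mathrm E[\hat\sigma_{ab}\hat\sigma'_{ab}]\,\mathrm E[\hat g_{ab}\hat g'_{ab}]\big\}\le C\Big\{\sigma_{ab}^2w(z)^2+\frac1{nq}\Big\}\le C\theta^2.
$$
The last step uses $|\sigma_{ab}|=|\tau_+-\tau_-|/4\le|z|$, which holds because $\tau_\pm\in[1,4]$. So every entry of $S^*$ has mean squared error at most $C\theta^2$. If $\sigma_{ab}=0$, then (B7) and (B8) give the stronger bound
$$
\mathrm E(S_{ab}^*)^2\le\frac C{nq}(4^{-K}+p^{-1})\le\frac C{pnq}.
$$
There are at most $ps$ non-zero off-diagonal entries. Summing over all entries gives $\mathcal R(S^*)\le Cps\theta^2$.

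For the Monte Carlo version, use
$$
|\Gamma(x)/\Gamma(x+\mathrm i\omega)|^2=\prod_{j\ge0}\{1+\omega^2/(x+j)^2\}\le e^{2\omega^2/x},\qquad x\ge1.
$$
On the support of $\mu$ we have $\omega^2\le Cnq$, so $|\hat g_{ab}|\le9^Ke^{Crq}$. Since $\log p\le q$, it follows that
$$
\mathcal E\mathrm E\|S_J^*-S^*\|^2\le\mathcal E\mathrm E\|S\|^2/J\le e^{Crq}/J.
$$
This is at most $1/(nq)$ under the stated condition on $J$, if its constant is large enough. ∎

*Proof of Theorem 4.* Let $d=\lceil D\rceil$ and $t_0=\varepsilon\sqrt{D/(nr)}$, where $\varepsilon$ is a small constant. Bernstein's inequality states that $|P'(0)|\le(d/t_0)\sup_{|t|\le t_0}|P(t)|$ for polynomials of degree at most $d$. By the Hahn–Banach and Riesz theorems, there is a probability measure $\pi$ on $[-t_0,t_0]$ such that all these polynomials satisfy
$$
|P'(0)|\le\frac d{t_0}\int|P|\,\mathrm d\pi. \tag{B9}
$$
Apply Lemma B1 with this $\pi$, and put $F(t)=\mathrm E_tT_{ab}$. We claim that $F$ extends analytically to the complex disc $|t|\le4t_0$, where
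$$
|F(t)|^2\le e^{2D}\,\mathrm E_0T_{ab}^2. \tag{B10}
$$

Write $\mathbf\Sigma_0^{-1/2}\mathbf\Sigma_t\mathbf\Sigma_0^{-1/2}=\mathbf I_p+t\mathbf H$, so that $\|\mathbf H\|\le2$. As in the proof of Theorem 2, the likelihood ratio of one projection of width $r$ is a power series in $t$ with orthogonal coefficients. For complex $|t|\le4t_0$ and small $\varepsilon$, its squared $L^2$-norm is
$$
\det(\mathbf I_p-|t|^2\mathbf H^2)^{-nr/2}\le e^D.
$$

In case (i), the Cauchy–Schwarz inequality gives $|F(t)|^2\le e^D\mathcal E\mathrm E_0S_{ab}^2$. The cross terms in $\mathrm E_0T_{ab}^2$ are non-negative, each being a multiple of $\mathrm E_0(\mathcal ES_{ab})^2$. Hence $\mathcal E\mathrm E_0S_{ab}^2\le J\,\mathrm E_0T_{ab}^2$, and (B10) follows.

In case (ii), the full likelihood ratio is a product $\prod_{j=1}^q\{1+Z_j(t)\}$ over the independent columns, where $\mathrm E_0Z_j(t)=0$. A product of more than $r$ distinct $Z_j(t)$ is orthogonal to $T_{ab}$. With $\chi=\mathrm E_0|Z_1(t)|^2$, the remaining products sum to a function with squared norm
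$$
\sum_{j\le r}\binom qj\chi^j\le(q+1)^r(1+\chi)^r\le e^{2D}.
$$
This again gives (B10).

Let $P$ be the Taylor polynomial of degree $d$ of $F(t)-t$ at zero. By (B10) and Cauchy's estimates, the remainder on $[-t_0,t_0]$ is at most
$$
4^{-d}e^D(\mathrm E_0T_{ab}^2)^{1/2}\le(\mathrm E_0T_{ab}^2)^{1/2}.
$$
It follows from (B2) and (B9) that
$$
\{F'(0)-1\}^2\le\frac{d^2}{t_0^2}\int P^2\,\mathrm d\pi\le\frac{CnrD}{ps}\,\mathcal R(T).
$$
The Fisher information of the full sample about $t$ is at most $Cnq$. The Cramér–Rao inequality and (B2) therefore give
$$
F'(0)^2\le\frac{Cnq}{p^2}\,\mathcal R(T).
$$
At least one of $|F'(0)|$ and $|F'(0)-1|$ is at least $1/2$, which proves the theorem. ∎
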